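# Matching Graphs Sampled from Nonsmooth Manifolds: A Sharp Rigidity Theorem and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain adaptation on graphs carries labels from a source graph to a target graph without known node correspondences. We ask whether the missing correspondence can be recovered when the data manifolds have no smoothness and the ambient dimension is unbounded. We first prove a rigidity theorem. Suppose a manifold has metric dimension $D$ and a bi-Lipschitz, or merely quasisymmetric, parametrization. Then a matching that distorts distances by $\delta$ is determined by a bounded number of landmarks, up to an error $O(\delta^\alpha)$ for every $\alpha<1/D$. The exponent $1/D$ cannot be increased, and the statement fails for non-manifolds of the same dimension. The proof is topological, and it also covers a relaxation of matchings that is computable in polynomial time. We then give an algorithm that lists polynomially many candidate matchings, one of which is close to the true one. The same method estimates the Gromov–Hausdorff distance from both sides. Finally, we show that a source with relative distortion $A$ multiplies the nonparametric cost in target labels by $A$, up to arbitrarily small losses in the exponents.

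## 1. Introduction

A classifier trained in one domain is often needed in another, where labels are scarce. When the domains share no coordinates, each can be represented by a neighborhood graph. Knowledge must then pass between two graphs whose nodes were sampled independently.

Vural [1] proposed a geometric model for this problem. The two data manifolds are Lipschitz images of a common parameter space in two Hilbert spaces, and their distances agree up to a relative error $A$. The analysis in [1] uses a reordering of the nodes that aligns the two samples. It regards this reordering as unobtainable, and the algorithm transfers Fourier coefficients instead. The resulting error bound contains the Dirichlet energies of the label functions, which remain even when the manifolds coincide. It therefore leaves open how many target labels the source saves.

We ask whether the reordering can be found after all. Symmetries prevent a unique answer, so the aim is a short list of candidates among which a few target labels can choose. With bounded curvature, one can guess the images of a few landmarks and locate every other point by trilateration. With bounded ambient dimension, one can search over rigid motions. The model of [1] provides neither bound. Image manifolds are rougher still, since sharp edges make them nowhere differentiable [5]. On such spaces, the distances to a bounded number of landmarks need not determine a point.

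We show that the topology of the manifold can replace smoothness. Our first contribution is a rigidity theorem with the optimal Hölder exponent $1/D$, in the sense that every smaller exponent is valid and no larger one is. Our second is a polynomial-time matching algorithm. For Lipschitz label functions, it reaches root mean squared error $O(\epsilon)$ with
$$O\big(\epsilon^{-2}(1+A^{1-\kappa}\epsilon^{-D})\log(1/\epsilon)\big)$$
target labels, for any fixed $\kappa>0$. Regression without a source costs order $\epsilon^{-2-D}$. Lower bounds show that both the factor $A$ and the manifold hypothesis are needed.

Section 2 discusses earlier work. Section 3 states the main results, and Section 4 gives the algorithm. Section 5 presents the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

We begin with domain adaptation. Spectrum transfer is studied in [1] and, with learned basis alignments, in [2]. The bounds in [3] depend on the covering numbers of a prescribed family of feature maps. Here no family is prescribed, and we prove that the family of all near-isometries is small. Minimax rates on a single manifold are given in [4].

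Landmarks are a familiar tool for matching smooth shapes [6]. Recent work on unpaired alignment [7] uses the classical fact that $d+1$ suitable anchors determine an exact Riemannian isometry. A $\delta$-isometry of a bounded subset of $\mathbb R^n$ into $\mathbb R^n$ is within $O(\sqrt\delta)$ of a rigid motion, with a constant depending on $n$ [8]. These results need smoothness or bounded ambient dimension.

Approximating the Gromov–Hausdorff distance within a factor below 3 is NP-hard even for trees [9]. A constant factor was recently achieved for point sets in the Euclidean plane [10]. The polynomial-time relaxations in [11, 12] give lower bounds that can vanish on non-isometric spaces. Our relaxation is a metric version of the pebble game [13], which has the same defect on general graphs [14]. We prove that on manifolds it also gives an upper bound.

The topological background is Newman's theorem on small group actions [15], and the Hilbert–Smith theorems for Lipschitz [16] and quasiconformal [17] actions. A proof of the full Hilbert–Smith conjecture has been announced [18]; we do not use it. These results concern exact group actions and give no stability exponent.

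We borrow three further ideas. Amplifying a small transformation by taking its powers comes from Hilbert's fifth problem [19]. Correcting an almost-homomorphism by averaging comes from [20]. The cohomological weights of a torus action are those of Hsiang [21]. Our extremal examples are Grushin-type spaces, and we use a map of Romney and Vellis [22] in the tradition of Tukia [23]. We know of no earlier quantitative rigidity or matching theorem for the class considered here.

## 3. Theoretical Analysis of Graph Matching

### 3.1. Overview of Correspondences and Their Relaxation

Let $X$ and $Y$ carry symmetric dissimilarities $u$ and $v$ that vanish on the diagonal. A *correspondence* is a subset of $X\times Y$ that projects onto both factors. Its *distortion* is the supremum of $|u(x,x')-v(y,y')|$ over its elements $(x,y)$ and $(x',y')$. For metric spaces, the Gromov–Hausdorff distance $d_{GH}$ is half the infimum of the distortions.

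A *$\delta$-system of width $k$* from $X$ to $Y$ is a nonempty set $S$ of pairs of tuples $(\mathbf x,\mathbf y)\in X^l\times Y^l$, $0\le l\le k$, each satisfying the following.

- **(S1)** $|u(x_i,x_j)-v(y_i,y_j)|\le\delta$ for all $i,j$.
- **(S2)** Deleting the same position from both tuples gives a pair in $S$.
- **(S3)** If $l<k$, each $x\in X$ has a $y\in Y$ with $((\mathbf x,x),(\mathbf y,y))\in S$, and each $y\in Y$ has such an $x$.

A correspondence of distortion at most $\delta$ generates a $\delta$-system of any width, consisting of the tuples related entry by entry. Systems of equal width can be inverted and composed as relations, and their tolerances add under composition.

A union of $\delta$-systems of width $k$ is again one. For finite sets, the largest is found in time $(|X||Y|)^{O(k)}$. One starts from all pairs satisfying (S1) and deletes violators of (S2) or (S3) until none remain.

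### 3.2. Notation and Setting

The parameter space $\Gamma$ is a compact connected smooth Riemannian $d$-manifold, possibly with boundary, with distance $|a-b|$. As in [1], the data are generated by maps $g^s$ and $g^t$ on $\Gamma$. Put $\rho(a,b)=\|g^s(a)-g^s(b)\|$. Our upper bounds use no Hilbert structure, so $\rho$ can be any metric.

We call a metric $\rho$ of diameter 1 *admissible* if it satisfies two conditions. Here $\eta$ is a fixed homeomorphism of $[0,\infty)$, and $C_0,D\ge1$.

- **(M1) Quasisymmetry.** $\rho(a,b)\le\eta(|a-b|/|a-b'|)\,\rho(a,b')$ whenever $a\ne b'$.
- **(M2) Dimension.** For $0<s\le R$, each closed $\rho$-ball $B(a,R)$ contains at most $C_0(R/s)^D$ points with pairwise distances at least $s$.

Every bi-Lipschitz $g^s$ qualifies with $D=d$, whatever its curvature and ambient dimension. The behavior $\rho\asymp|a-b|^{1/2}$, typical of images with edges [5], qualifies with $D=2d$.

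We identify the source nodes $V^s$ and the target nodes $V^t$ with their unknown parameters in $\Gamma$. There are $N$ nodes in total. Each of the two sets is $h$-dense in $(\Gamma,\rho)$, where $h>0$. The measured dissimilarities satisfy
$$|\rho^s-\rho|\le A\rho+h\ \text{ on }V^s,\qquad |\rho^t-\rho|\le A\rho+h\ \text{ on }V^t,$$
with $0\le A\le1$. This includes the distortion condition of [1] and allows measurement error.

Each graph joins the nodes at dissimilarity less than a radius $r\le1$. Its weights come from a known, positive, strictly decreasing kernel. Writing $\rho_r=\min(\rho,r)$, the weight matrices thus reveal exactly $\rho^s_r$ and $\rho^t_r$, and
$$|\rho^s_r-\rho_r|\le Ar+h,\qquad|\rho^t_r-\rho_r|\le Ar+h.\tag{1}$$

The label functions $f^s$ and $f^t$ take values in $[0,1]$, and $f^s$ is known. We observe $m$ independent pairs $(x_i,\xi_i)$, with $x_i$ uniform on $V^t$, $\xi_i\in[0,1]$ and $\mathbb E[\xi_i\mid x_i]=f^t(x_i)$. We write $\|f\|^2$ for the mean of $f^2$ over $V^t$.

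We fix $0<\alpha<1/D$. In the upper bounds, $c$ and $C$ are positive constants depending only on $\Gamma,\eta,C_0,D,\alpha$.

### 3.3. Rigidity and Performance Bounds

Our main result is the following.

**Theorem 1 (Rigidity).** *There is an integer $n\ge2$, depending only on $\Gamma,\eta,C_0,D,\alpha$, with this property. Let $\rho$ be admissible, $0<r\le1$, $\delta>0$ and $y,y'\in\Gamma$. Let $\mathbf p$ be a tuple such that every point of $B(y,r/2)$ is within $r/(16n)$ of an entry of $\mathbf p$. Suppose $((\mathbf p,y),(\mathbf p,y'))$ belongs to a $\delta$-system of width at least $|\mathbf p|+n$ from $(\Gamma,\rho_r)$ to itself. Then*
$$\rho_r(y,y')\le n\,r\,(\delta/r)^\alpha.$$

The proof is in Appendix A. Taking $r=1$, a self-correspondence of distortion $\delta$ that fixes a net of bounded size moves no point by more than $n\delta^\alpha$. Neither the number of landmarks nor the width grows as $\delta\to0$. This is what makes the following algorithms polynomial.

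**Theorem 2 (Matching).** *Suppose $\delta:=Ar+h\le cr$. From the two graphs, Algorithm 1 computes in time $N^C$ a partition of $V^t$ into at most $Cr^{-D}$ patches. For each patch it lists at most $\delta^{-C}$ maps into $V^s$, one of which satisfies*
$$\rho(x,\pi(x))\le Cr(\delta/r)^\alpha\quad\text{for every }x\text{ in the patch}.$$
*In particular, for $r=1$ it lists at most $(A+h)^{-C}$ maps $V^t\to V^s$, one of which has error at most $C(A+h)^\alpha$ at every node.*

In the next result, only one of the two spaces needs to come from a manifold.

**Theorem 3 (Gromov–Hausdorff distance).** *There is a width $k\le C$ with this property. Let $Y$ be a finite $h$-dense subset of an admissible $(\Gamma,\rho)$, and let $X$ be any finite metric space. Let $\Delta$ be the least $\delta$ for which a $\delta$-system of width $k$ from $X$ to $Y$ exists. Then*
$$\Delta/2\le d_{GH}(X,Y)\le\Delta/2+C(\Delta+h)^\alpha.$$
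*Both $\Delta$ and a correspondence certifying the upper bound are computable in polynomial time.*

To measure the effect of matching errors on the labels, let
$$\Omega(\epsilon)=\frac1{|V^t|}\sum_{x\in V^t}\ \max_{y\in V^s,\ \rho(x,y)\le\epsilon}(f^s(y)-f^t(x))^2.$$

**Theorem 4 (Label transfer).** *Let $A\le c$, $0<\epsilon\le c$ and $h\le\epsilon^{1/\alpha}$. Run Algorithm 1 with $r=\min(1,\epsilon A^{-\alpha})$ and with $h$ increased to $\epsilon^{1/\alpha}$. Its estimate satisfies*
$$\mathbb E\|\hat f^t-f^t\|^2\le2\,\Omega(C\epsilon)+C\,\frac{(1+A^{\alpha D}\epsilon^{-D})\log(1/\epsilon)}m.$$

Suppose $f^s$ and $f^t$ are restrictions of one function on $\Gamma$ that is 1-Lipschitz for $\rho$. Then $\Omega(\epsilon)\le\epsilon^2$, which gives the label count of Section 1 with $\kappa=1-\alpha D$. For a common binary labeling, $\Omega(\epsilon)$ is at most the fraction of target nodes within $\epsilon$ of the other class. In both cases, the factor $\epsilon^{-D}$ disappears when $A\le\epsilon^{1/\alpha}$. For larger $A$, only edges shorter than $\epsilon A^{-\alpha}$ are used.

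## 4. Matching the Graphs for Domain Adaptation

### 4.1. Problem Formulation

Ideally we would minimize $\sum_i(f^s(\pi(x_i))-\xi_i)^2$ over all maps $\pi:V^t\to V^s$ of small distortion. This is a quadratic matching problem. Theorem 1 permits two simplifications. We may replace matchings by systems, and we need only enumerate the images of the landmarks.

With $n$ from Theorem 1, set
$$\theta=\frac1{32n},\qquad k_0=\lceil C_0(2/\theta)^D\rceil,\qquad k=k_0+n.$$

### 4.2. Proposed Method: Landmark Matching by Local Consistency

**Algorithm 1.** The input is $\rho^s_r$, $\rho^t_r$, $\delta=Ar+h$ and the labels.

1. Choose a maximal set $P\subset V^t$ with pairwise $\rho^t_r\ge\theta r$. Assign each target node to a nearest $z\in P$, forming patches $X_z$. Let $\mathbf q_z$ list the $q\in P$ with $\rho^t_r(z,q)\le3r/4$.
2. Choose a maximal set $Y\subset V^s$ with pairwise $\rho^s_r\ge2\delta$.
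3. Compute the largest $10\delta$-system $S$ of width $k$ from $(V^t,\rho^t_r)$ to $(Y,\rho^s_r)$.
4. For each $z$ and each $\mathbf p$ with $(\mathbf q_z,\mathbf p)\in S$, list one map $\pi_{\mathbf p}:X_z\to Y$. It sends $x$ to any $y$ with $((\mathbf q_z,x),(\mathbf p,y))\in S$.
5. On each patch, select a listed map $\pi$ minimizing $\sum_{x_i\in X_z}(f^s(\pi(x_i))-\xi_i)^2$. Output $\hat f^t=f^s\circ\pi$ there.

Only Step 5 uses labels. The choices in Step 4 are made separately for each node, and Theorem 1 ensures that they fit together.

## 5. Examples and Lower Bounds

Here an *instance* is a choice of $g^t$, node sets and labels as in Section 3.2, with $r=1$. Its label functions are restrictions of one 1-Lipschitz function.

**Theorem 5.** *Let either $Q>d$, or $d\ge2$ and $Q\in(d-1,d)$ be rational. There are a constant $c>0$ and a map $g^s$ from a closed $d$-ball into Hilbert space with the properties below. In the first case $g^s$ is admissible with $D=Q$. In the second it is bi-Lipschitz. Let $0<A\le1$, $\epsilon^Q\le cA$ and $h>0$.*

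*(a) Suppose a list $\Pi$ of maps $V^t\to V^s$ is computed from the graphs and always contains a map with error at most $c\epsilon$ at every node. Then $\log|\Pi|\ge cA\epsilon^{-Q}$ on some instance.*

*(b) Every estimator using $m\le cA\epsilon^{-2-Q}$ labels has $\mathbb E\|\hat f^t-f^t\|^2\ge c\epsilon^2$ on some instance.*

*(c) Now replace the manifold by connected compact subsets of Hilbert space that satisfy (M2) with $D=d$ and a suitable fixed $C_0$. Then (a) and (b) hold already for $A=0$ and all small $\epsilon$, with $A\epsilon^{-Q}$ replaced by $\epsilon^{-d}$.*

Take $h=A$ and $\epsilon=A^{\alpha}$ with $\alpha>1/Q$. Part (a) then forces lists of size $\exp(cA^{1-\alpha Q})$, whereas Theorem 2 gives polynomial lists for $\alpha<1/D$. So for every $D>d$, the exponent in Theorems 1 and 2 cannot exceed $1/D$. Letting $Q\uparrow d$ gives the same conclusion for bi-Lipschitz manifolds with $d\ge2$, which lie within the model of [1].

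Part (b) matches the term $A^{\alpha D}\epsilon^{-D}$ of Theorem 4 up to the logarithm and arbitrarily small losses in the exponents. For $d=1$ and $Q=2$, the extremal metric is a multiple of $|t-t'|^{1/2}$. This is the $L^2$ distance between images of a sliding edge.

Part (c) concerns the role of the manifold hypothesis. For learning Lipschitz functions in one domain, covering numbers suffice. For transfer they do not: without the manifold structure, even an isometric and fully labeled source may give no improvement in the rate.

## 6. Conclusion

We have shown that near-isometries of a rough manifold are determined by boundedly many landmarks, with threshold exponent $1/D$. Graphs sampled from such manifolds can therefore be matched in polynomial time, up to a short list. Up to small losses in the exponents, the worst-case nonparametric label cost is proportional to the distortion between the domains.

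The integer $n$ comes from a compactness argument, so the degree of the polynomial is not explicit, and we make no claim of practical speed. An effective bound on $n$, the endpoint $\alpha=1/D$ and the best dependence on the sampling density remain open.

## Appendix A. Proof of Theorem 1

Section A.1 shows that a compact quasisymmetric group has no nontrivial element of sublinear displacement. Section A.2 deduces that repeating an approximate symmetry $j$ times amplifies its displacement by more than $j^\alpha$, for some bounded $j$. Section A.3 iterates this until the landmarks detect the displacement.

We use standard facts from [24, 25]. Inverses and compositions of quasisymmetric maps are quasisymmetric. For $d\ge2$, a homeomorphism of $\mathbb R^d$ is quasisymmetric if and only if it is quasiconformal. It then extends quasiconformally to $S^d=\mathbb R^d\cup\{\infty\}$. A quasisymmetric self-homeomorphism of a closed half-space extends by reflection to one of $\mathbb R^d$. All these statements are quantitative.

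### A.1. Compact groups of quasisymmetric maps

Give $S^d$ the chordal metric of the unit sphere, and its homeomorphisms the uniform metric. The first lemma is known [15–17]. We include a short proof along the lines of the classical degree argument for Newman's theorem.

**Lemma 1.** *Let $d\ge2$, and let $H$ be a compact abelian group of uniformly quasiconformal homeomorphisms of $S^d$. If no element of $H$ moves any point by more than $1/2$, then $H$ is trivial. In all cases, $H$ is a Lie group.*

The next lemma is responsible for the sharp exponent. It is an analogue at infinity of Cartan's uniqueness theorem for holomorphic maps.

**Lemma 2.** *Let $d\ge2$, and let $g$ belong to a compact group of uniformly quasisymmetric homeomorphisms of $\mathbb R^d$. If $|gx-x|=o(|x|)$ as $|x|\to\infty$, then $g$ is the identity.*

### A.2. Amplification of approximate symmetries

Given $\rho,r,\mathbf p$ and $n$, write $y\approx_\delta y'$ if $((\mathbf p,y),(\mathbf p,y'))$ lies in a $\delta$-system of width $|\mathbf p|+n$ from $(\Gamma,\rho_r)$ to itself. Composition gives
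$$y\approx_\delta y',\quad y'\approx_{\delta'}y''\quad\Longrightarrow\quad y\approx_{\delta+\delta'}y''.\tag{2}$$

**Lemma 3.** *There is an $n\ge2$, depending only on $\Gamma,\eta,C_0,D,\alpha$, such that the following holds for all admissible $\rho$, all $r\le1$ and all $\mathbf p$. Suppose $y\approx_\delta y'$, and $s=\rho_r(y,y')$ satisfies $0<n\delta\le s\le r/n$. Then there are an integer $1\le j\le n$ and points $z\approx_{j\delta}z'$ with*
$$\rho(z,y)\le ns,\qquad\rho_r(z,z')\ge2j^\alpha s.$$

### A.3. Bounding the displacement

Take $n$ from Lemma 3. Discarding longer tuples from the given system shows that $y\approx_\delta y'$. Start from $(y_0,y_0',\delta_0)=(y,y',\delta)$, and write $s_i=\rho_r(y_i,y_i')$. As long as
$$n\delta_i\le s_i\le r/(4n),\tag{3}$$
apply Lemma 3 and set $(y_{i+1},y_{i+1}',\delta_{i+1})=(z,z',j\delta_i)$. Each step at least doubles $s_i$ and does not decrease $s_i/\delta_i^\alpha$.

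Hence (3) fails at some first index $I$, and
$$\rho(y_I,y)\le n\sum_{i<I}s_i\le r/2.$$
Some landmark $p$ is therefore within $r/(16n)$ of $y_I$. By (S1),
$$s_I\le\rho_r(y_I,p)+\rho_r(p,y_I')\le r/(8n)+\delta_I.$$
If $s_I>r/(4n)$, this gives $s_I\le2\delta_I$. Otherwise the failure of (3) gives $s_I<n\delta_I$. In both cases $s_I\le n\delta_I$. Since also $s_I\le r$,
$$\frac{s_0}{\delta^\alpha}\le\frac{s_I}{\delta_I^\alpha}\le n^\alpha s_I^{1-\alpha}\le nr^{1-\alpha}.\qquad\blacksquare$$

## Appendix B. Proofs of the Lemmas in Appendix A

### B.1. Proof of Lemma 1

Suppose $H$ is nontrivial and all displacements are at most $1/2$. Its Pontryagin dual has a nonzero homomorphism to $\mathbb Q/\mathbb Z$, and hence a nontrivial $p$-torsion quotient for some prime $p$. So $H$ contains a nontrivial closed pro-$p$ subgroup $P$. Using Haar measure, define
$$\Phi(x)=\frac{\int_Ptx\,dt}{\left|\int_Ptx\,dt\right|}\in S^d.$$
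This map is continuous and $P$-invariant, and it fixes every fixed point of $P$. Both $\Phi$ and the elements of $P$ are homotopic to the identity.

By Gehring's theorem [26], the elements of $P$ are uniformly bounded in $W^{1,q}$ for some $q>d$. Hence $\Phi\in W^{1,q}$. The area formula holds for continuous maps in this class [27], so
$$\int\#\Phi^{-1}(y)\,dy=\int|J_\Phi|<\infty.$$

Thus almost every fiber $\Phi^{-1}(y)$ is finite. The local degrees on such a fiber sum to 1. They are constant along $P$-orbits, and the size of each finite orbit is a power of $p$. The fiber therefore contains a fixed point $x$, and $y=\Phi(x)=x$. So $P$ fixes almost every point, a contradiction.

For general $H$, we conclude that a neighborhood of the identity contains no nontrivial subgroup. By the Peter–Weyl theorem, $H$ is a Lie group. ∎

### B.2. Proof of Lemma 2

We use integral Čech cohomology and Borel equivariant cohomology. For a torus $K$, the ring $H^*(BK)$ is a polynomial ring over $\mathbb Z$, whose linear forms are identified with the characters of $K$.

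Let $K$ act continuously and nontrivially on $S^d$, fixing $\infty$, with fixed set $F_K$. We need three classical facts [21, 28, 29].

- **(F1)** (Floyd, Mostow.) There are finitely many orbit types, and $S^d$ embeds equivariantly in a finite-dimensional orthogonal representation.
- **(F2)** (Smith theory.) $F_K$ has the integral cohomology of a sphere. The dimension of that sphere is less than $d$, because $F_K$ is a proper closed subset of $S^d$.
- **(F3)** (Localization.) The restriction $H^*_K(S^d,\infty)\to H^*_K(F_K,\infty)$ becomes an isomorphism after inverting all nonzero linear forms.

The module $H_K^*(S^d,\infty)$ is free on the Thom class $U_K$, the unique degree-$d$ class that restricts to the orientation class. Let $v_K$ generate $H^*(F_K,\infty)\cong\mathbb Z$. Then
$$U_K|_{F_K}=e_K\otimes v_K$$
for a homogeneous polynomial $e_K$ of positive degree. By (F3), $e_K$ is nonzero and divides a product of nonzero linear forms. By unique factorization, some nonzero linear form divides $e_K$.

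*Step 1: Reduction to a torus.* Let $H$ be the closure of the group generated by $g$. It is a Lie group by Lemma 1. Let $T$ be its identity component. For $t\in H$, write $t_R(x)=t(Rx)/R$.

Every power of $g$ has sublinear displacement, so $(g^j)_R\to\mathrm{id}$ uniformly on $S^d$ as $R\to\infty$. If $T$ is trivial, then $H$ is finite, and Lemma 1 applied to $H_R$ for large $R$ finishes the proof. Otherwise replace $g$ by $g^{[H:T]}$, which generates a dense subgroup of $T$. We derive a contradiction.

*Step 2: A limit torus.* By (F2), $T$ fixes a point besides $\infty$. Translate this point to $0$. Let $\eta_1$ be the common quasisymmetry modulus.

Suppose $|tx|<|x|/(2\eta_1(1))$ for some $t\in T$. Then $t$ and all its positive powers map the closed ball of radius $|x|$ about $0$ into the ball of half that radius. This is impossible, since these powers come arbitrarily close to the identity. Applying the same argument to $t^{-1}$ gives $|tx|\asymp|x|$, uniformly in $t$ and $x$.

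By the Arzelà–Ascoli theorem, all the maps $t_R$ lie in one compact set $\mathcal K$ of homeomorphisms of $S^d$. Choose $R_i\to\infty$ so that the groups $T_{R_i}$ converge in Hausdorff distance to a set $G$. This is a compact connected abelian group of uniformly quasiconformal maps fixing $\infty$. By Lemma 1 it is a torus. It is nontrivial, by Lemma 1 applied to $T_{R_i}$.

*Step 3: Homomorphisms into the limit.* A torus is an absolute neighborhood retract, so a neighborhood of $G$ in $\mathcal K$ retracts onto $G$. For large $i$, let $b_i(t)\in G$ be the image of $t_{R_i}$ under this retraction. Then $b_i:T\to G$ is continuous and $b_i(1)=1$. Moreover $b_i(t)$ is uniformly close to $t_{R_i}$, so $b_i(st)b_i(s)^{-1}b_i(t)^{-1}\to1$ uniformly.

Let $\lambda_i:T\to G$ be the homomorphism inducing the same map on fundamental groups as $b_i$. Write $b_i=\lambda_i\exp\zeta_i$, where $\zeta_i$ is a continuous map into the Lie algebra with $\zeta_i(1)=0$. Since $T\times T$ is connected, $\zeta_i(st)-\zeta_i(s)-\zeta_i(t)\to0$ uniformly. Integrating over $s$ shows that $\zeta_i\to0$ uniformly. Thus
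$$\sup_{t\in T}\operatorname{dist}(\lambda_i(t),t_{R_i})\to0.\tag{4}$$
It follows that $\lambda_i(g)\to1$ and $\lambda_i(T)\to G$. In particular, for each nontrivial character $\chi$ of $G$, the character $\chi\circ\lambda_i$ is nontrivial for large $i$.

*Step 4: For large $i$, $\lambda_i^*e_G$ divides $e_T$.* By (F1), there is a $G$-equivariant embedding $\Psi:S^d\to\mathbb V$ in an orthogonal representation. After a translation, $\Psi(\infty)=0$. Writing $\mathbb V^G$ for the fixed subspace, we have $\Psi(S^d)\cap\mathbb V^G=\Psi(F_G)$.

Čech cohomology is continuous under decreasing intersections of compact sets. Hence there is a compact invariant neighborhood $\mathcal N$ of $\Psi(S^d)$ such that $U_G$ and $v_G$ extend to classes
$$\tilde U\in H^d_G(\mathcal N,0),\qquad\tilde v\in H^*(\mathcal N\cap\mathbb V^G,0),\qquad\text{with}\quad\tilde U|_{\mathcal N\cap\mathbb V^G}=e_G\otimes\tilde v.$$

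Define
$$\Theta_i(x)=\int_T\lambda_i(t)^{-1}\,\Psi\big((tx)/R_i\big)\,dt.$$
Then $\Theta_i(tx)=\lambda_i(t)\Theta_i(x)$ and $\Theta_i(\infty)=0$. By (4), $\Theta_i(x)-\Psi(x/R_i)\to0$ uniformly. So for large $i$, the map $\Theta_i$ takes values in $\mathcal N$ and is homotopic to $\Psi$ as a map into $(\mathcal N,0)$. The equivariant pullback $\Theta_i^*\tilde U$ therefore restricts to the orientation class, and so it equals $U_T$.

The representation $\mathbb V$ has finitely many weights. By Step 3, the subspace fixed by $\lambda_i(T)$ is exactly $\mathbb V^G$ for large $i$. Hence $\Theta_i(F_T)\subset\mathcal N\cap\mathbb V^G$. Restricting $U_T=\Theta_i^*\tilde U$ to $F_T$ gives
$$e_T\otimes v_T=\lambda_i^*e_G\otimes\Theta_i^*\tilde v.$$
Since $\Theta_i^*\tilde v$ is an integer multiple of $v_T$, the claim follows.

*Step 5: Conclusion.* Let $\chi$ be a nontrivial character dividing $e_G$. Then $\chi\circ\lambda_i$ divides $e_T$ for all large $i$. A nonzero integer polynomial has only finitely many divisors. So along a subsequence, $\chi\circ\lambda_i$ equals one nontrivial character $\chi'$ of $T$. But
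$$\chi'(g)=\chi(\lambda_i(g))\to1.$$
Hence $\chi'(g)=1$, although $g$ generates a dense subgroup of $T$. This is the required contradiction. ∎

### B.3. Proof of Lemma 3

Suppose every $n\ge2$ has a counterexample, with data $\rho_n,r_n,\mathbf p_n,y_n,y_n',\delta_n,s_n$ and system $S_n$. Then $s_n/r_n\to0$, $\delta_n/s_n\to0$, and $s_n=\rho_n(y_n,y_n')\to0$.

*Step 1: The limit space.* Let $t_n=|y_n-y_n'|$. Since $\rho_n$ has diameter 1, (M1) gives $1/2\le\eta(\operatorname{diam}\Gamma/t_n)\,s_n$. So $t_n\to0$.

Rescale the Riemannian distance by $1/t_n$. Along a subsequence, charts about $y_n$ identify growing neighborhoods with sets exhausting a space $E$, which is $\mathbb R^d$ or a closed half-space. In these charts the rescaled distance tends to the Euclidean one, and $y_n\to y$, $y_n'\to y'$.

Put $\bar\rho_n=\rho_n/s_n$. In the rescaled distance, (M1) gives
$$\frac1{\eta(1/|a-y_n|)}\le\bar\rho_n(a,y_n)\le\eta(|a-y_n|),\qquad\bar\rho_n(a,b)\le\eta(2|a-b|)\,(1+\bar\rho_n(a,y_n)).\tag{5}$$
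The last inequality holds because one of $y_n,y_n'$ is at distance at least $1/2$ from $a$.

By the Arzelà–Ascoli theorem, a subsequence of $\bar\rho_n$ converges locally uniformly to a pseudometric $\bar\rho$ on $E$. It satisfies (M1), (M2) and $\bar\rho(y,y')=1$. If $\bar\rho$ vanished on a pair of distinct points, (M1) would make it vanish identically. So it is a metric. By (5), its closed balls are compact, and every sequence with $\bar\rho_n(a_n,y_n)$ bounded is bounded in the charts.

*Step 2: A limit isometry.* We construct bounded sequences $a^i=(a^i_n)_n$ and $b^i=(b^i_n)_n$, for $i=1,2,\dots$, such that
$$\big((\mathbf p_n,a^1_n,\dots,a^i_n),(\mathbf p_n,b^1_n,\dots,b^i_n)\big)\in S_n\qquad(n\ge i).$$
Start with $a^1_n=y_n$ and $b^1_n=y_n'$. At each later stage we prescribe one of $a^i,b^i$, and (S3) supplies the other. The supplied sequence is bounded, by (S1) applied to the entries with superscripts $1$ and $i$.

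We schedule countably many prescriptions to meet two requirements:

- Each point of a countable dense subset of $E$ is the limit of some $a^i$ and of some $b^{i'}$.
- Each sequence $b^i$ is prescribed as $a^{i'}$ at some later stage $i'$.

Pass to a diagonal subsequence along which all these sequences converge. By (S1), the assignment $\lim a^i\mapsto\lim b^i$ is well defined and preserves $\bar\rho$. Its domain and range are dense, so it extends to a surjective isometry $g$ of $(E,\bar\rho)$. We have $gy=y'\ne y$.

Fix $i$ and $j\ge1$, and let $z=\lim a^i$. Choose indices $i=i_1,\dots,i_j$ with $a^{i_{l+1}}=b^{i_l}$. By (S2) and (2), $a^i_n\approx_{j\delta_n}b_n^{i_j}$ for large $n$. For large $n$ we also have $j\le n$ and $\rho_n(a^i_n,y_n)\le ns_n$. Since the data are counterexamples,
$$\min\big(\rho_n(a^i_n,b_n^{i_j}),r_n\big)<2j^\alpha s_n.$$
Passing to the limit and using density, we obtain
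$$\bar\rho(z,g^jz)\le2j^\alpha\qquad\text{for all }z\in E,\ j\ge1.\tag{6}$$

*Step 3: Recurrence.* Suppose $\inf_{j\ge1}\bar\rho(y,g^jy)=s>0$. Then $y,gy,\dots,g^jy$ are $s$-separated in a ball of radius $2j^\alpha$. By (M2), $j+1\le C_0(2j^\alpha/s)^D$ for all $j$. This is impossible because $\alpha D<1$. So the infimum is zero.

Consequently $\bar\rho(y,g^jy)\le1$ for infinitely many $j$. The isometries moving $y$ by at most 1 form a compact subset of the locally compact isometry group. Weil's lemma [30, Theorem 9.1] says that a cyclic subgroup of a locally compact group either has compact closure or is a discrete copy of $\mathbb Z$. Hence $g$ lies in a compact group $H$ of isometries.

*Step 4: Contradiction.* By (M1), the elements of $H$ are uniformly quasisymmetric for the Euclidean metric. Let $\eta'$ be the modulus for the inverse of the identity map $(E,|\cdot|)\to(E,\bar\rho)$. By (6) with $j=1$,
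$$\frac{|gx-x|}{|x-y|}\le\eta'\!\left(\frac2{\bar\rho(x,y)}\right)\to0\qquad(|x|\to\infty).$$
If $d\ge2$, extend $H$ by reflection when $E$ is a half-space. Lemma 2 then gives $g=\mathrm{id}$, contradicting $gy\ne y$. If $d=1$, then $g$ is increasing. The orbit of $y$ is then strictly monotone, contradicting Step 3. ∎

## Appendix C. Proofs of Theorems 2–5

### C.1. Proof of Theorem 2

Take $c\le\theta/2$ with $n(30c)^\alpha<1$. We use (1) throughout.

The set $P$ is $\theta r/2$-separated for $\rho$, so $|P|\le Cr^{-D}$. Each $x\in X_z$ has $\rho(x,z)\le3\theta r/2$. Hence $P$ is $2\theta r$-dense in $\Gamma$, and $2\theta r=r/(16n)$. The entries of $\mathbf q_z$ lie in $B(z,r)$, so $|\mathbf q_z|\le k_0$.

Let $x\in X_z$ and $a\in B(x,r/2)$. A point $q\in P$ within $2\theta r$ of $a$ has $\rho^t_r(z,q)\le r/2+4\theta r\le3r/4$. So $\mathbf q_z$ satisfies the landmark hypothesis of Theorem 1 at $x$.

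The set $Y$ is $\delta$-separated and $4\delta$-dense for $\rho$. Each list thus has at most $(C_0\delta^{-D})^{k_0}\le\delta^{-C}$ members. The running time is polynomial because $k$ is a constant.

The relation $\rho\le4\delta$ is a correspondence between any two of $(\Gamma,\rho_r)$, $(V^t,\rho^t_r)$ and $(Y,\rho^s_r)$. Its distortion is at most $10\delta$. Choose a tuple $\mathbf p$ in $Y$ that is entrywise within $4\delta$ of $\mathbf q_z$. Since $S$ is the largest system, $(\mathbf q_z,\mathbf p)\in S$.

Let $x\in X_z$ and $y=\pi_{\mathbf p}(x)$. Compose the correspondence $\Gamma\to V^t$, the system $S$ and the correspondence $Y\to\Gamma$. They relate in turn
$$(\mathbf q_z,x)\to(\mathbf q_z,x)\to(\mathbf p,y)\to(\mathbf q_z,y).$$
The composite is a $30\delta$-system of width $k$. Theorem 1 gives $\rho_r(x,y)\le nr(30\delta/r)^\alpha<r$, so the same bound holds for $\rho(x,y)$.

For $r=1$ there are boundedly many patches, and we take the product of their lists. ∎

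### C.2. Proof of Theorem 3

Use the width $k$ of Section 4.1. Correspondences generate systems, which gives the lower bound. The value $\Delta$ is one of polynomially many differences of distances, so it is computable in polynomial time.

Every correspondence has distortion at most $1+\Delta$, so we may assume $h\le\theta$. Let $\mathbf p$ list a maximal $\theta$-separated subset of $Y$. It is $2\theta$-dense in $\Gamma$, and $|\mathbf p|\le k_0$.

Let $S$ be a $\Delta$-system. By (S3), there is a $\mathbf q$ with $(\mathbf q,\mathbf p)\in S$, and
$$\mathcal R=\{(x,y):((\mathbf q,x),(\mathbf p,y))\in S\}$$
is a correspondence. Take $(x,y),(x',y')\in\mathcal R$. Extend the first pair by $x'$, and then delete the position of $x$. This gives a $y''$ with $(x',y'')\in\mathcal R$ and $|d_X(x,x')-\rho(y,y'')|\le\Delta$.

Composing $S$ with its inverse relates $(\mathbf p,y')$ to $(\mathbf p,y'')$ with tolerance $2\Delta$. Compose on both sides with the correspondence $\rho\le h$ between $\Gamma$ and $Y$. Theorem 1 with $r=1$ then gives $\rho(y',y'')\le n(2\Delta+4h)^\alpha$. So $\mathcal R$ has distortion at most $\Delta+n(2\Delta+4h)^\alpha$. ∎

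### C.3. Proof of Theorem 4

Put $\bar A=\max(A,\epsilon^{1/\alpha})$, so that $r=\epsilon\bar A^{-\alpha}$. Then $\bar Ar\ge\epsilon^{1/\alpha}=h$, and hence $\epsilon^{1/\alpha}\le\delta\le2\bar Ar$. For small $c$, Theorem 2 applies and gives matching error at most $C\epsilon$.

Let $\mathcal F$ be the set of functions $f^s\circ\pi$ obtained by choosing one listed map on each patch. It does not depend on the target labels, and
$$\min_{f\in\mathcal F}\|f-f^t\|^2\le\Omega(C\epsilon),\qquad\log|\mathcal F|\le C(1+A^{\alpha D}\epsilon^{-D})\log(1/\epsilon).$$
Step 5 is least squares over $\mathcal F$, so the usual argument applies.

Let $Z_f=(f(x)-\xi)^2-(f^t(x)-\xi)^2$, with sample mean $\bar Z_f$. Then $|Z_f|\le1$, $\mathbb EZ_f=\|f-f^t\|^2$ and $\mathbb EZ_f^2\le4\,\mathbb EZ_f$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{-Z_f/8}\le e^{-\mathbb EZ_f/16}$. By Jensen's inequality,
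$$\mathbb E\max_{f\in\mathcal F}\big(\tfrac12\|f-f^t\|^2-\bar Z_f\big)\le\frac{8\log|\mathcal F|}m.$$
Since $\hat f^t$ minimizes $\bar Z_f$,
$$\mathbb E\|\hat f^t-f^t\|^2\le2\min_{f\in\mathcal F}\|f-f^t\|^2+\frac{16\log|\mathcal F|}m.\qquad\blacksquare$$

### C.4. Proof of Theorem 5

We do not normalize diameters, since doing so only changes constants.

*The metric.* Let $\beta=1/Q\in(0,1)$. Write $a=(t_a,w_a)\in\mathbb R\times\mathbb R^{d-1}$, and define
$$\sigma(a,b)^2=2\big(|a-b|^2+|w_a|^2+|w_b|^2\big)^\beta-(2|w_a|^2)^\beta-(2|w_b|^2)^\beta.$$
The kernels $k_s(a,b)=e^{-s(|a-b|^2+|w_a|^2+|w_b|^2)}$ are positive definite, and
$$\sigma(a,b)^2=c_\beta\int_0^\infty\big(k_s(a,a)+k_s(b,b)-2k_s(a,b)\big)\,s^{-1-\beta}\,ds.$$
So $\sigma$ is induced by a map into Hilbert space.

Put $\mu=|w_a|^2+|w_b|^2$. Then $\sigma^2=2[(\mu+|a-b|^2)^\beta-\mu^\beta]+J$, where $J$ depends only on $w_a,w_b$. The bound $0\le2-(1+x)^\beta-(1-x)^\beta\le Cx^2$ on $[-1,1]$ gives $0\le J\le C\mu^\beta\min(1,|a-b|^2/\mu)$, with $J=0$ if $\mu=0$. Consequently
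$$\sigma(a,b)\asymp|a-b|\,(|a-b|+|w_a|)^{\beta-1}.\tag{7}$$
This proves (M1) with $\eta(x)=C\max(x,x^\beta)$.

*The case $Q>d$.* Consider $s$-separated points in a $\sigma$-ball of radius $R$ about $a$. If $|w_a|\ge CR^Q$, then on this ball $\sigma$ is comparable to a multiple of the Euclidean metric. There are then at most $C(R/s)^d$ points.

Otherwise the ball lies in a Euclidean ball of radius $CR^Q$ centered on the axis $w=0$. The core $|w|\le s^Q$ holds at most $C(R/s)^Q$ points. For dyadic $u\ge s$, the points in the shell $|w|\asymp u^Q$ have Euclidean separation at least $csu^{Q-1}$. By volume, they number at most $C(R/s)^Q(s/u)^{Q-d}$. Summing over $u$ proves (M2) with $D=Q$. We take $\Gamma$ to be the Euclidean ball of radius 2 about the origin.

*The case $Q<d$.* For rational $Q\in(d-1,d)$, Romney and Vellis [22, Section 4, (4.1)] construct a quasisymmetric homeomorphism $\Lambda$ of $\mathbb R^d$ with this property: the maps $|w_a|^{1-\beta}\Lambda$ are uniformly bi-Lipschitz on the Euclidean balls of radius $|w_a|/2$ about $a$.

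It follows that $|\Lambda a-\Lambda b|\asymp\sigma(a,b)$. This is immediate from (7) when $|a-b|<|w_a|/2$. Otherwise move $a$ directly away from the axis by $|a-b|$ to a point $a'$, and take $b'$ with $|a'-b'|=|a-b|/4$. Quasisymmetry gives
$$|\Lambda a-\Lambda b|\asymp|\Lambda a-\Lambda a'|\asymp|\Lambda a'-\Lambda b'|\asymp|a-b|^\beta.$$
Let $\Gamma$ be a closed ball containing $\Lambda(\{|a|\le2\})$, with the metric carried over from $\sigma$ by $\Lambda$. Then $g^s$ is bi-Lipschitz. We continue to use the coordinates $(t,w)$.

*The instances.* Set $\tau=\epsilon^Q$, $\ell=16\tau/A$ and $M=\lfloor1/\ell\rfloor\asymp A\epsilon^{-Q}$. Divide $[0,M\ell]$ into $M$ blocks of length $\ell$. Let $u_i$ be the trapezoidal function supported on block $i$ and equal to $\tau$ on its middle half. For $\omega\in\{0,1\}^M$, define
$$\psi_\omega(t,w)=\Big(t+\max(0,1-|w|)\sum_i\omega_iu_i(t),\ w\Big).$$

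The map $\psi_\omega-\mathrm{id}$ is $A/2$-Lipschitz. So $\psi_\omega$ is a homeomorphism of $\Gamma$, and $\psi_\omega^{\pm1}$ change Euclidean distances by factors in $[1-A,1+A]$. They preserve $w$. For fixed $w_a,w_b$, the quantity $\sigma^2$ is a nonnegative, increasing and concave function of $|a-b|^2$. Hence they also change $\sigma$ by factors in $[1-A,1+A]$.

Let $V$ consist of a finite $h/2$-dense set and a very large number of equally spaced points on $[0,M\ell]\times\{0\}$. In instance $\omega$, take $V^s=V$ and $g^t=g^s\circ\psi_\omega^{-1}$. The target node named $v\in V$ has parameter $\psi_\omega(v)$. The observed graphs are the same for all $\omega$.

*Part (a).* On the axis, $\sigma=\sqrt2\,|t-t'|^\beta$. Flipping $\omega_i$ moves the parameter of a node in the middle half of block $i$ by $\sqrt2\,\epsilon$. A map with error at most $\epsilon/2$ therefore serves at most one $\omega$. So $|\Pi|\ge2^M$.

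*Part (b).* On the axis, let $f(t,0)=\frac12+\epsilon\operatorname{dist}(t,2\tau\mathbb Z)/\tau$. This function is 1-Lipschitz for $\sigma$. Extend it to a 1-Lipschitz function with values in $[\frac12,\frac12+\epsilon]$, and use Bernoulli labels.

Flipping $\omega_i$ changes $f^t$ only at nodes $v$ whose first coordinate lies in block $i$. With enough nodes on the axis, the squared norm of this change lies between $\epsilon^2/(8M)$ and $2\epsilon^2/M$. For $\epsilon\le1/4$, the Kullback–Leibler divergence between the two samples is at most $12m\epsilon^2/M$.

If $m\le M/(24\epsilon^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. Assouad's lemma [31, Theorem 2.12] then gives a risk of at least $c\epsilon^2$ for some $\omega$.

*Part (c).* Attach to $[0,1]^d$ a segment $\{z+te_z:|t|\le\epsilon\}$ at each of the $M\asymp\epsilon^{-d}$ points $z\in\epsilon\mathbb Z^d\cap[0,1]^d$. The vectors $e_z$ are orthonormal and orthogonal to the cube.

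This set satisfies (M2) with $D=d$, uniformly in $\epsilon$. For $s\ge4\epsilon$, project the separated points to the cube. For $s<4\epsilon$, a ball of radius $R$ meets at most $C(1+R/\epsilon)^d$ segments, and each holds at most $C\min(R,\epsilon)/s$ of the points.

The $2^M$ sign changes $e_z\mapsto\pm e_z$ are exact isometries. Use them as the maps $\psi_\omega$, and place almost all nodes evenly along the segments. Take $f=\frac12+\frac t2$ on the segments and $f=\frac12$ on the cube. One sign change moves a tip by $2\epsilon$, and changes $f^t$ in squared norm by between $\epsilon^2/(8M)$ and $2\epsilon^2/M$. The arguments for (a) and (b) now apply unchanged. ∎
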